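# The Value of Polynomial-time Clairvoyance in Two-layer Multi-item Order Fulfillment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen, Chen, and Zhou (2026) determined how much an online fulfillment policy must lose against a clairvoyant planner in a network with front distribution centers (FDCs) and one regional distribution center (RDC). Their policies run in polynomial time, while their benchmark has unlimited computing power. We ask how much of the loss can be recovered by a planner who sees the future but also runs in polynomial time. With time-invariant variable costs, none of it can be recovered in the worst case: on every fixed multi-FDC network, it is NP-hard to beat their online ratio. With time-varying variable costs and one unit per requested item, the online ratio $\Theta(R)$ falls to $\sqrt R$ times a logarithmic factor, and a ratio of $R^{1/2-\varepsilon}$ is unattainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same methods show that the approximation threshold for such orders with at most $q$ items is $q^{1/2\pm o(1)}$. Hard inventory constraints therefore rule out the logarithmic guarantee known for large inventories.

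## 1. Introduction

A retailer that fulfills multi-item orders from scarce local inventory faces two obstacles. It does not know which orders will come, and coordinating many items across many orders is a hard combinatorial problem. Better forecasts remove only the first obstacle. A competitive ratio alone therefore does not show how much a forecast could improve the retailer's guarantee.

Chen et al. (2026) give a setting in which the two obstacles can be separated. Let $f_0$ be the fixed cost of a shipment from the RDC, let $f_1,\dots,f_K$ be those of the FDCs, and put $f=\min_{k\ge1}f_k$. For $K\ge2$, they show that the best competitive ratio is exactly $R_{\rm inv}$ when variable costs are time-invariant, and is $\Theta(R)$ when variable costs vary over time within $[a,b]$. Here

$$
R_{\rm inv}=\frac{f_0+f_1+\dots+f_K}{f},\qquad
R=\max\left\{\frac ba,\ \min\left\{\frac{f_0}{f},\sqrt{\frac{f_0}{a}}\right\}\right\}. \tag{1}
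$$

Both guarantees are attained by fast gated greedy policies. The matching lower bounds hide which of two futures will occur, so they say nothing about a planner who is told the future. This paper studies what such a planner can achieve in polynomial time.

### 1.1. Overview of the Model

*Model.* We keep the network and costs of Chen et al. FDC inventory is finite, RDC inventory is unlimited, and each shipment incurs a fixed cost plus per-unit variable costs. The only change is that all orders and costs are revealed at the start.

*Approximation analysis.* A *planner* is a polynomial-time offline algorithm, possibly randomized. We compare it with the same optimum that defines the competitive ratio, so the two ratios can be compared directly. Orders are *binary* if they request at most one unit of each item, which is the usual convention in this literature.

### 1.2. Contributions

*Time-invariant costs.* On every fixed network, approximating the optimum within any constant below $R_{\rm inv}$ is NP-hard (Theorem 4). For $K\ge2$, the Cost-Comparison V-Priority policy of Chen et al. thus has the best worst-case ratio among all polynomial-time algorithms, including those that see every order.

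*Time-varying costs.* A Sample-and-Repair planner has ratio $O(\sqrt R\,\ln(3+f_0/b))$ for binary orders (Theorem 1). For every choice of $(f_0,f,a,b)$ with $R$ large, there is a network on which the ratio $R^{1/2-\varepsilon}$ is unattainable (Theorem 3). The exponent is $1/2$ whichever of the three terms in (1) determines $R$. For arbitrary order quantities, we obtain $O(\sqrt R)$ when $f_0=O(f+b)$, and a weaker bound otherwise (Theorem 2).

*Bounded order size.* For binary orders of at most $q$ items and arbitrary costs, we obtain the ratio $2\sqrt{2q}$ (Theorem 5). The ratio $q^{1/2-\varepsilon}$ is unattainable even when the objective is simply the number of shipments (Theorem 6).

| Setting | Online ratio (Chen et al.) | Planner upper bound | Planner lower bound |
|---|---|---|---|
| Time-invariant, $K\ge2$ | $R_{\rm inv}$ | $R_{\rm inv}$ (their policy) | $R_{\rm inv}-\varepsilon$ |
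| Time-varying, binary orders | $\Theta(R)$ | $O(\sqrt R\ln(3+f_0/b))$ | $R^{1/2-\varepsilon}$ |
| Time-varying, any quantities, $f_0=O(f+b)$ | $\Theta(R)$ | $O(\sqrt R)$ | $R^{1/2-\varepsilon}$ |
| Binary orders of size at most $q$ | $\Omega(q)$ | $2\sqrt{2q}$ | $q^{1/2-\varepsilon}$ |

**Table 1.** Summary of results. The first lower bound is an NP-hardness result for every fixed network. The others assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and use networks with $\mathrm{poly}(R)$ or $\mathrm{poly}(q)$ FDCs. The entry $\Omega(q)$ follows from the proof of Theorem 2 of Chen et al.

### 1.3. Literature Review

*Multi-item fulfillment.* Xu et al. (2009) study the reassignment of known orders to reduce the number of shipments. Jasin and Sinha (2015) introduce correlated rounding for stochastic demand, and Amil et al. (2025) study an alternative linear program. Ma (2023) obtains the ratio $1+\ln q$ when demand and inventory grow large. Zhao et al. (2025) and Chen et al. (2026) treat adversarial arrivals in two-layer networks.

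*Offline approximation.* Berezansky et al. (2019) give approximation algorithms for several order-management models, and Chen, Li, and Liang (2025) study single-commodity fixed-charge transportation. The strongest inapproximability result we know for fulfillment is the logarithmic bound inherited from set cover (see Ma 2023). That bound concerns a single order and disappears when $K$ is fixed. Our lower bounds come from competition among orders for inventory.

*Techniques.* Lemma 1 adapts the sampling argument of Clarkson (1995) and Gärtner and Welzl (2001). The last step of Theorem 1 uses the Poisson argument of Calinescu et al. (2007). Our reductions start from Dinur et al. (2005) and Minzer and Zheng (2024). The main reduction also borrows three ideas: parallel chains that obstruct the sampling of perfect matchings (Goel et al. 2009), agreement among several provers (Feige 1998), and random subsampling to bound degrees (as in Laekhanukit 2014).

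## 2. Model Description

The distribution centers (DCs) are the RDC $k=0$ and the FDCs $k\in[K]$. FDC $k$ holds $I_k^i$ units of item $i$, and $I_0^i=\infty$. Order $t\in[T]$ requests $S_t^i$ units of item $i$. A *plan* consists of nonnegative integers $m_{tk}^i$ with $\sum_km_{tk}^i=S_t^i$ and $\sum_tm_{tk}^i\le I_k^i$.

A pair $(t,k)$ that carries at least one unit is a *shipment*. It costs $f_k+\sum_ic_{tk}^im_{tk}^i$. All costs are nonnegative, $f>0$, and OPT denotes the least total cost of a plan. In the *time-varying* setting, $0<a\le c_{tk}^i\le b$. In the *time-invariant* setting, $c_{tk}^i$ does not depend on $t$ and need not be bounded.

*Approximation ratio.* A planner has ratio $\rho$ if it always returns a feasible plan and its expected cost is at most $\rho\cdot\mathrm{OPT}$ on every instance.

*Binary orders.* The online ratio remains $\Theta(R)$ for binary orders. One of the two lower-bound constructions of Chen et al. is already binary. In the other, $N$ units of one item can be replaced by one unit each of $N$ items.

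A planner's guarantee for binary orders extends to quantities up to $\bar S$ at the loss of a factor $\bar S$. To see this, split each order into at most $\bar S$ binary orders, which multiplies OPT by at most $\bar S$.

## 3. Approximation Ratio Upper & Lower Bounds for Multi-FDC Networks

### 3.1. Overview of Algorithmic Intuitions

*Why sampling is not enough.* Once the shipments are chosen, each item poses a separate transportation problem. It is natural to solve a linear relaxation and open each pair with about $r$ times its fractional probability. An order then rarely lacks an open DC that stocks a requested item. However, the unit there may be needed by another order, which must be moved, and so on.

Suppose a request can be met through any of $h$ displacement chains of length $2\log_2h$, and the relaxation gives each chain weight $1/h$. At rate $r=h/2$, it is likely that every chain has a closed link. About one unit in $r\log r$ is then stranded.

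*From sampling to Sample-and-Repair.* We show that this example is nearly the worst: repairing an $O(1/r)$ fraction of the units suffices. Balancing $r$ against $1/r$ produces a square root. When $f_0$ is large, individual repairs are too expensive, and they must be consolidated into RDC shipments shared by many items.

### 3.2. Formal Introduction of the Sample-and-Repair Framework

Let $w_{tk}^i=\min\{S_t^i,I_k^i\}$. The relaxation minimizes $\mathrm{Fix}+\mathrm{Var}$ over $x,y\ge0$, where

$$
\mathrm{Fix}=\sum_{t,k}f_ky_{tk},\qquad \mathrm{Var}=\sum_{i,t,k}c_{tk}^ix_{tk}^i,
$$

subject to

$$
\sum_kx_{tk}^i=S_t^i,\qquad \sum_tx_{tk}^i\le I_k^i,\qquad x_{tk}^i\le w_{tk}^iy_{tk}.
$$

We fix an optimal solution, so that $\mathrm{Fix}+\mathrm{Var}\le\mathrm{OPT}$.

> **Algorithm 1: Sample-and-Repair.**
> *Input:* a rate $r>0$, an RDC rule, base prices $d_{tk}^i\ge0$, and surcharges $s_k\ge0$.
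> 1. Open each pair $(t,k)$ independently with probability $1-\exp(-ry_{tk})$. Let $X$ be the set of these pairs.
> 2. Open further pairs $(t,0)$ as the RDC rule prescribes.
> 3. For each item, find an optimal vertex of its transportation problem. A unit on $(t,k)$ has price $d_{tk}^i$ if the pair is open, and $d_{tk}^i+s_k$ otherwise.

Vertices are integral, and the pairs in $X$ have expected fixed cost at most $r\,\mathrm{Fix}$.

The analysis rests on two lemmas about a single item, proved in the e-companion. We drop the index $i$, write $e=(t,k)$, and put $x(B)=\sum_{e\in B}x_e$. Orders that do not request the item and DCs that do not stock it are ignored.

**Lemma 1.** *Suppose the open pairs are $X$. Let $V$ and $m$ be the value and the solution found in Step 3, and let $n=\sum_tS_t$.*

*(a) $\mathbb EV\le\sum_ed_ex_e+3n\max_ks_k/r$.*

*(b) For binary orders, $\mathbb EV\le\sum_ed_ex_e+\frac2r\,\mathbb E\sum_{t,k}s_km_{tk}$.*

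The second lemma shows that the shortfall becomes exponentially small once each request is allowed a little slack.

**Lemma 2.** *Suppose orders are binary and $n$ of them request the item, and regard the RDC as holding $n$ units. Let $B_1,\dots,B_N$ be fixed sets of pairs with $x(B_j)\le1$. For $J\subseteq[N]$, let $B_J=\bigcup_{j\in J}B_j$, and let $I(J)$ be the total inventory of the DCs that have a pair in $B_J\cap X$. Then, for every $\delta\ge0$,*

$$
\Xi=\max_{J\subseteq[N]}\big\{x(B_J)-\delta|J|-I(J)\big\}
\quad\text{satisfies}\quad
\mathbb E\,\Xi\le\frac Nr\exp(1-r\delta).
$$

### 3.3. Scenario-specific Analysis: Time-varying Variable Costs

Call DC $k$ *dear* if $f_k\ge f_0/R$, and *cheap* otherwise. The RDC is dear because $R\ge1$. If a cheap DC exists, then $R<f_0/f$, so (1) forces $R\ge\sqrt{f_0/a}$. Hence

$$
b\le Ra,\qquad f_0\le Rf_k\ \text{ for dear }k,\qquad f_k\le Ra\ \text{ for cheap }k. \tag{2}
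$$

Thus single-unit repairs are affordable at cheap DCs, while the relaxation's spending at dear DCs can fund additional RDC shipments.

> **Algorithm 2.** Put $\ell=\ln(3+f_0/b)$ and $\delta=2/\sqrt R$. Run Algorithm 1 with $r=\ell\sqrt R$, $d=c$, and $s_k=f_k$. The RDC rule opens each pair $(t,0)$ independently with probability $1-\exp(-\ell z_t)$, where $z_t=4\delta\sum_{k\text{ dear}}y_{tk}$.

**Theorem 1.** *For binary orders in the time-varying setting, the expected cost of Algorithm 2 is at most $\sqrt R\,(9\ell\,\mathrm{Fix}+34\,\mathrm{Var})$. Its ratio is therefore $O(\sqrt R\,\ln(3+f_0/b))$.*

*Proof.* By (2), the open pairs have expected fixed cost at most

$$
r\,\mathrm{Fix}+\ell f_0\sum_tz_t\le(r+4\ell\delta R)\,\mathrm{Fix}=9\ell\sqrt R\,\mathrm{Fix}.
$$

The values found in Step 3 cover all remaining costs. Fix an item requested by $n$ orders, and let $v=\sum_ec_ex_e\ge an$. It suffices to bound its expected value in Step 3 by $34\sqrt R\,v$. Steps I–III construct a fractional solution, and Step IV relates it to the algorithm.

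*Step I: Routing on sampled pairs.* Divide the pairs of each order into four *parts*, according to whether the DC is dear and whether $c_e\le a\sqrt R$. Variable costs within a part differ by a factor of at most $\sqrt R$.

The *dear mass* of a set of orders is the $x$-weight of its pairs with dear DCs. Start with singleton groups of orders, and repeatedly merge two groups of dear mass at most $1/2$. Every resulting group $G$ has dear mass $\mu_G\le1$. All groups but at most one have $\mu_G>1/2$, and we call those *regular*. Let $\mu=\sum_G\mu_G$.

Consider an auxiliary transportation problem whose clients are the parts $P$ and the groups $G$, with requirements

$$
\rho_P=(x(P)-\delta)^+,\qquad
\rho_G=(\mu_G-\delta)^+-\sum_{P\text{ a dear part in }G}\rho_P\ \ge0 .
$$

The inequality holds because $u\mapsto(u-\delta)^+$ is superadditive for $u\ge0$. Associate each part with its own pairs and each group with its dear pairs. A client may draw inventory through those of its pairs that lie in $X$. Apply Lemma 2 to these $N\le5n$ sets.

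Given any set of clients, delete the dear parts of the groups it contains. Then delete the clients whose pairs have weight at most $\delta$. The remaining family $J$ has disjoint sets of pairs. The original set requires at most $x(B_J)-\delta|J|$ and can reach inventory at least $I(J)$.

By max-flow min-cut, all requirements can therefore be met except for a total of at most $\Xi$. Supply each unmet amount from the RDC, at price at most $f_0+b$, to an order belonging to that client. We continue to count this amount as the client's flow.

*Step II: Adding spare RDC flow.* The orders of group $G$ have now received $(\mu_G-\delta)^+$ through the group and its dear parts. For each regular group, raise this amount to $\min\{1,\mu_G+\delta\}$ by adding *spare* flow from the RDC. For now, price the spare flow at its variable cost only.

Each group receives at most $2\delta$ of spare flow. Divide it among the group's orders in proportion to dear mass. Since $\mu_G>1/2$ and $x_e\le y_e$, order $t$ receives at most $z_t$.

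Let $D_t$ be the amount that order $t$ receives from its dear parts, its group, and spare flow. Then $D_t\le1$, because each group's total is at most one. We claim that $\sum_tD_t\ge\lfloor\mu\rfloor$.

Every regular group has total at least $\mu_G$, and the exceptional group has total at least $\mu_G-\delta$. If some regular group has total $\mu_G+\delta$, the sum is at least $\mu$. Otherwise, every regular group has total one. The number of regular groups is an integer that is at least $\mu-1/2$, and hence at least $\lfloor\mu\rfloor$. This proves the claim.

*Step III: Repairing from cheap DCs.* If an order has received more than one unit, reduce the flow of its cheap parts until it has exactly one. The four parts of an order require at least $1-4\delta$ in total, so each order now lacks at most $4\delta$.

The cheap-part flows and the missing amounts sum to

$$
n-\sum_tD_t\le n-\lfloor\mu\rfloor=\lceil n-\mu\rceil .
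$$

The cheap DCs hold at least this much, because their total inventory is an integer and $x$ draws $n-\mu$ from it. So unused cheap inventory can supply all missing amounts. By (2), its price is at most $2Ra$ per unit.

We now add up the cost $C$ of this fractional solution.

- The part clients cost at most $\sqrt R\,v$.
- The group clients require at most $2\delta n$ in total, since each of the $2n$ dear parts gives up at most $\delta$. They cost at most $2\delta nb$.
- The spare flow costs at most $2\delta nb$.
- The repairs cost at most $8\delta nRa$.
- The unmet requirements cost at most $(f_0+b)\Xi$. Since $r\delta=2\ell\ge\ell+1$ and $(f_0+b)\exp(-\ell)\le b$, Lemma 2 bounds the expectation of this term by $5nb/r$.

Hence $\mathbb EC\le\sqrt R\,(v+29an)$.

*Step IV: Rounding the spare flow.* Condition on $X$. Let $V(W)$ be the item's value in Step 3 when the RDC rule opens the set $W$ of orders. This function is nonincreasing.

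Shapley (1962) showed that the value of a maximum-weight bipartite matching is submodular in the set of vertices available on one side. Our problem is such a matching between orders and units, with weights equal to a large constant minus the price. Opening $(t,0)$ amounts to adding a unit that only order $t$ can use. Thus $-V$ is submodular.

Write the fractional solution as a convex combination of integral ones, keeping spare flow on separate arcs. This gives a random set $W^*$ of orders that use spare arcs, with

$$
\Pr[t\in W^*]\le z_t,\qquad \mathbb E|W^*|\le2\delta n,\qquad V^*:=\mathbb EV(W^*)\le C .
$$

In particular, $V(\emptyset)\le V^*+2\delta nf_0$. For every $W$, monotonicity and submodularity give

$$
V(W)-V^*\le\mathbb E\big[V(W)-V(W\cup W^*)\big]\le\sum_tz_t\big[V(W)-V(W\cup\{t\})\big].
$$

Let each order $t$ join a set $W_\theta$ at an independent exponential time of rate $z_t$. The last inequality says that $\frac{d}{d\theta}\mathbb EV(W_\theta)\le-(\mathbb EV(W_\theta)-V^*)$. The RDC rule opens a set distributed as $W_\ell$, and

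$$
\mathbb EV(W_\ell)\le V^*+2\delta nf_0\exp(-\ell)\le C+4\sqrt R\,an .
$$

Averaging over $X$ gives the bound $\sqrt R\,(v+33an)\le34\sqrt R\,v$. ∎

The next theorem places no restriction on order quantities.

**Theorem 2.** *In the time-varying setting, there is a planner with ratio*

$$
\min\left\{1+\sqrt{\frac{3(f_0+b)}a},\ \ 2+\frac{f_0}f+\sqrt{\frac{3b}a}\right\}.
$$

*Proof.* Run Algorithm 1 with $d=c$, a common surcharge $s$, rate $r=\sqrt{3s/a}$, and no RDC rule. Then redirect to the RDC every unit assigned to an unopened pair. By Lemma 1(a), the sampled fixed costs and the values in Step 3 have expected sum at most

$$
r\,\mathrm{Fix}+\Big(1+\frac{3s}{ra}\Big)\mathrm{Var}\le(1+r)\,\mathrm{OPT}.
$$

With $s=f_0+b$, this sum covers the whole cost of the plan. With $s=b$, it covers all but at most $f_0$ per nonempty order. Every nonempty order costs at least $\min\{f_0,f\}$ in any plan, so this remainder is at most $(1+f_0/f)\,\mathrm{OPT}$. Use whichever surcharge gives the better bound. ∎

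This bound is $O(\sqrt R)$ when $f_0=O(f+b)$. In general, it has the same order as the optimal online ratio that Chen et al. obtain for a single FDC.

**Lower Bound.** The following gap lemma is proved in the e-companion. It concerns only inventories and orders. Empty orders are allowed and can be discarded.

**Lemma 3.** *Let $0<\varepsilon<1/2$, let $q$ be a sufficiently large integer, and put $g=q^{1/2-\varepsilon}$. For some $K\le q^{7/2}$, there is a randomized polynomial-time map from SAT formulas to instances with $K$ FDCs and $T$ binary orders of at most $q$ items each. Every such instance can be served by the FDCs alone. With probability at least $0.9$, the following hold.*

*(Yes) If the formula is satisfiable, some plan uses only FDCs and has at most $4T$ shipments.*

*(No) Otherwise, every plan with at most $gT$ FDC shipments takes at least $gT$ units from the RDC.*

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon\in(0,1/2)$ there is an $R_0$ with the following property. For all rational $f_0,f,a,b$ with $R\ge R_0$, there is a network with RDC fixed cost $f_0$, least FDC fixed cost $f$, and at most $R^4$ FDCs, on which no planner has ratio $R^{1/2-\varepsilon}$. This holds for binary orders, with variable cost $a$ at every FDC and $b$ at the RDC.*

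*Proof.* Apply Lemma 3 with $q=\lfloor R\rfloor$ and $\varepsilon/2$. Give its FDCs the fixed cost $f^*=\max\{f,Ra\}$, and add one empty FDC of fixed cost $f$. Replace each item by $\kappa=\lceil f^*/(Ra)\rceil$ copies, each stocked and requested like the original. Then $f^*\le\kappa Ra\le2f^*$.

In the Yes case, $\mathrm{OPT}\le4Tf^*+\kappa RaT\le6Tf^*$.

In the No case, a plan with more than $gT$ FDC shipments costs at least $gTf^*$. In any other plan, each of the $\kappa$ copies of the instance takes at least $gT$ units from the RDC. One copy has at most $R$ units per order, so at least $gT/R$ orders use the RDC. The cost is therefore at least $gT(\kappa b+f_0/R)$.

If $R=b/a$, then $\kappa b\ge f^*$. Otherwise, $R\le f_0/f$ and $R^2\le f_0/a$, which give $f_0/R\ge f^*$. In both cases, $\mathrm{OPT}\ge gTf^*$.

By Markov's inequality, a planner of ratio $R^{1/2-\varepsilon}$ returns a plan of cost at most $60R^{1/2-\varepsilon}Tf^*$ in the Yes case with probability at least $0.9$. For large $R$, this is less than $gTf^*$. The planner would therefore put SAT in BPP. ∎

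For binary orders, Theorems 1 and 3 place the best ratio over networks with parameters $(f_0,f,a,b)$ at $R^{1/2\pm o(1)}$ whenever $f_0/b$ is polynomial in $R$. This condition is automatic if $f\le\sqrt{af_0}$, since then $f_0/b\le R^2$. Remark 1 shows that some condition of this kind is needed.

### 3.4. Scenario-specific Analysis: Time-invariant Variable Costs

An efficient online policy is also a planner, so Chen et al. supply the upper bound $R_{\rm inv}$ whenever $K\ge2$ or $f_0\ge f_1$. We show that it cannot be improved.

We use the following result of Dinur et al. (2005, Section 4), in its unweighted form. For every $\eta>0$ there is a $d$ for which it is NP-hard to distinguish two kinds of $d$-uniform hypergraphs on $T$ vertices: those with a vertex cover of size at most $\eta T$, and those whose vertex covers all have size at least $(1-\eta)T$.

**Theorem 4.** *Fix $K\ge1$, rational fixed costs $f_0,\dots,f_K$, and $\varepsilon>0$. With time-invariant variable costs, it is NP-hard to approximate OPT within $R_{\rm inv}-\varepsilon$, even for binary orders.*

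*Proof.* Assume $f_1=f$, and let $F=\sum_{k=0}^Kf_k$. Create one order for each vertex of the hypergraph. It requests a private item, of which FDC 1 holds one unit.

For each hyperedge $H$ and each $k\in\{0,2,\dots,K\}$, create an item $(H,k)$ that is requested by the $d$ orders in $H$. FDC 1 holds $d-1$ units of it. If $k\ge2$, FDC $k$ holds one more unit. There is no other FDC inventory.

The RDC charges $FT$ per unit for the private items and for the items $(H,k)$ with $k\ge2$. All other variable costs are zero.

Given a vertex cover of size at most $\eta T$, open FDC 1 for all orders and every other DC for the orders in the cover. For each item $(H,k)$, serve one covering order from DC $k$ and the other orders from FDC 1. The cost is at most $(f+\eta F)T$.

Conversely, a plan of cost below $FT$ pays no variable cost. It therefore uses FDC 1 for every order. For each $k\ne1$ and each $H$, it also serves some order of $H$ from DC $k$, so the orders that use DC $k$ form a vertex cover. If all covers have size at least $(1-\eta)T$, then $\mathrm{OPT}\ge(1-\eta)FT$.

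The gap $(1-\eta)F/(f+\eta F)$ tends to $R_{\rm inv}$ as $\eta\to0$. ∎

**Remark 1.** Take $K=1$ and $f_0>f_1$ in this reduction. Keep only the items $(H,0)$, and give every unit the same variable cost $a=b$, small enough that the total variable cost is negligible. The gap then tends to $f_0/f_1=R$. So when $a$ and $b$ are part of the input, the dependence on $f_0/b$ in Theorem 1 cannot be removed altogether.

## 4. Refinements for Bounded Order Size

When orders are small, Sample-and-Repair needs no assumption on variable costs, and it does not inflate their contribution to the bound.

**Theorem 5.** *Suppose orders are binary and contain at most $q$ items. For arbitrary nonnegative costs, there is a planner of expected cost at most $2\sqrt{2q}\,\mathrm{Fix}+\mathrm{Var}$.*

*Proof.* Run Algorithm 1 with $r=\sqrt{2q}$, $s_k=f_k$, $d_{tk}^i=c_{tk}^i+2f_k/r$, and no RDC rule. For each item,

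$$
V=\sum_{t,k}m_{tk}\big(c_{tk}+f_k\mathbb 1[(t,k)\notin X]\big)+\frac2r\sum_{t,k}f_km_{tk}.
$$

The expectation of the last term cancels the error term of Lemma 1(b). The first sum therefore has expectation at most $\sum_{t,k}x_{tk}(c_{tk}+2f_k/r)$. Since $\sum_ix_{tk}^i\le qy_{tk}$, the expected cost of the plan is at most $(r+2q/r)\,\mathrm{Fix}+\mathrm{Var}$. ∎

**Lower Bound.** The exponent is optimal already for the shipment-count objective of Xu et al. (2009).

**Theorem 6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon\in(0,1/2)$ and all sufficiently large $q$, no planner has ratio $q^{1/2-\varepsilon}$ on binary orders of at most $q$ items. This remains true if there is no RDC and the objective is the number of shipments.*

*Proof.* Apply Lemma 3 with $\varepsilon/2$. Give every FDC fixed cost one and variable cost zero. Either remove the RDC or let it charge one per unit. The optimum is at most $4T$ in the Yes case and at least $q^{1/2-\varepsilon/2}T$ in the No case. Conclude as in Theorem 3. ∎

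## 5. Conclusion

The two competitive ratios of Chen et al. have different causes. The time-invariant ratio is forced by computation alone, so even a perfect forecast cannot improve the worst-case guarantee of their greedy policy. For binary orders, the time-varying ratio can be reduced to about its square root, and no further.

Two cases remain open. For unbounded order quantities with $f_0$ much larger than $f+b$, Theorems 2 and 3 do not match. Also, Theorem 3 uses many FDCs, and we have not determined the best time-varying ratio for small $K$.

# Electronic Companion

## EC.1. Proof of Lemma 1

Let $\gamma_e=d_e+s_k\mathbb 1[e\notin X]$. The dual of the transportation problem is

$$
\max\ \sum_tS_t\alpha_t-\sum_{k\ge1}I_k\beta_k
\quad\text{subject to}\quad
\alpha_t-\beta_k\le\gamma_{tk},\quad\beta\ge0,\quad\beta_0=0 .
$$

Call an FDC *full* if $m$ exhausts it. The RDC is never full. A feasible dual solution is optimal exactly when it is tight on the support of $m$ and $\beta$ vanishes at the DCs that are not full.

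The set of optimal dual solutions is thus closed, bounded below, and closed under coordinatewise minima. Let $(\alpha,\beta)$ be its least element. It depends only on $X$.

*Step I: Few pairs determine the dual solution.* Mark every DC with $\beta_k=0$. Then apply the following rules for as long as possible.

- Mark an order that is joined to a marked DC by a pair in the support of $m$.
- Mark an unmarked DC that is joined to a marked order by a tight pair, and record one such pair.

Every node is eventually marked. Otherwise, lowering all unmarked variables by the same small amount would preserve feasibility and complementary slackness, contradicting minimality.

Let $\mathcal F$ consist of the support of $m$ and the recorded pairs. The recorded pairs end at distinct FDCs with $\beta_k>0$, and these FDCs are full.

Suppose $e\in X\setminus\mathcal F$. Removing $e$ from $X$ raises only the price of an unused pair, so $m$ and $(\alpha,\beta)$ remain optimal. Every optimal dual solution of the new problem has nonnegative DC variables, is tight on the support of $m$, and is feasible on the recorded pairs. By induction along the marking, it dominates $(\alpha,\beta)$. So $X$ and $X\setminus\{e\}$ have the same least dual solution.

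*Step II: Resampling.* Call $e=(t,k)$ *violated for $X$* if $\alpha_t-\beta_k>d_e$. This can happen only when $e\notin X$. Call $e$ *critical* if $e\in X$ and $e$ is violated for $X\setminus\{e\}$. By Step I, every critical pair lies in $\mathcal F$.

Strong duality and the feasibility of $x$ give

$$
V\le\sum_ex_e(\alpha_t-\beta_k)\le\sum_ed_ex_e+\sum_{e\text{ violated}}s_kx_e .
$$

If $x_e>0$, independence gives

$$
x_e\Pr[e\text{ violated}]=\frac{x_e}{\exp(ry_e)-1}\Pr[e\text{ critical}]\le\frac{w_e}r\Pr[e\text{ critical}].
$$

Therefore

$$
\mathbb EV\le\sum_ed_ex_e+\frac1r\,\mathbb E\sum_{e\in\mathcal F}s_kw_e .
$$

*Step III: Bounding the weight of $\mathcal F$.* For binary orders, $w_e=1$, and the support contributes $\sum_es_km_e$. The recorded pairs contribute at most as much, since each full FDC ships at least one unit. This proves (b).

For (a), the support of the vertex $m$ is a forest with at most one non-full DC in each component. Root each component at that DC if there is one, and arbitrarily otherwise. Charge each support pair to its child endpoint, which is an order or a full FDC. Charge each recorded pair to its FDC. Since $w_e=\min\{S_t,I_k\}$,

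$$
\sum_{e\in\mathcal F}w_e\le\sum_tS_t+2\sum_{k\text{ full}}I_k\le3n .
$$

This proves (a). ∎

## EC.2. Proof of Lemma 2

Fix $J$. Let $u_k\le I_k$ be the $x$-weight of the pairs of $B_J$ at DC $k$, and let $\chi_k$ indicate that one of these pairs lies in $X$. The $\chi_k$ are independent. Since $x_e\le y_e$, we have $\Pr[\chi_k=0]\le\exp(-ru_k)$. Hence

$$
\mathbb E\exp\big(r(u_k-I_k\chi_k)\big)\le1+\frac{\exp(ru_k)-1}{\exp(rI_k)}\le1+\frac{u_k}{I_k}\le\exp(u_k),
$$

by convexity and $I_k\ge1$. Multiplying over $k$ and using $x(B_J)\le|J|$ gives

$$
\mathbb E\exp\big(r(x(B_J)-I(J))\big)\le\exp(|J|).
$$

By Jensen's inequality,

$$
\exp(r\,\mathbb E\,\Xi)\le\sum_{J\subseteq[N]}\exp\big((1-r\delta)|J|\big)=\big(1+\exp(1-r\delta)\big)^N .
$$

Taking logarithms proves the lemma. ∎

## EC.3. Proof of Lemma 3

A *projection game* consists of a bipartite graph with edge set $E$ and, for each edge $e$, a map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The *value* is the largest fraction of edges that a labeling satisfies.

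Minzer and Zheng (2024, Theorem 1.3) prove the following. For all $\eta,\eta'>0$ and every sufficiently large power of two $h$, it is NP-hard to distinguish games with at most $h$ labels and value at least $1-\eta'$ from those with value at most $h^{-1+\eta}$. By duplicating labels, we may assume that the left label set is $[h]$.

Set

$$
L=\lceil8/\varepsilon\rceil,\qquad J=2\log_2h,\qquad Q=3JLh,\qquad K=h^7,
$$

where $h$ is the largest power of two with $8hQ\le q$. Then $K\le q^{7/2}$, $Q=h^{1+o(1)}$, and $g=h^{1-2\varepsilon+o(1)}$. All $o(1)$ terms refer to $q\to\infty$ and are uniform over games. We use $\eta=\varepsilon/2$ and $\eta'=1/(2L)$.

### Step I: A consistency test

A *test* has $J$ independent branches. In branch $j$, choose the right end of a uniform edge. For each *position* $p=(j,l)$ with $l\in[L]$, independently choose a uniform edge $e_p$ at that vertex. Then choose a uniform edge $\nu_p$ at the left end of $e_p$. Each $e_p$ and each $\nu_p$ is uniform on $E$.

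Given lists $\Lambda(\nu)\subseteq[h]$ for $\nu\in E$, call a branch *consistent* if its $L$ sets $\pi_{e_p}(\Lambda(\nu_p))$ have a common element.

**Claim.** *Suppose the game has value at most $h^{-1+\varepsilon/2}$ and the lists have average size $\lambda$. Then a given branch is consistent with probability at most $L\lambda h^{\varepsilon-1}+h^{-\varepsilon/4}+h^{-1}$.*

*Proof.* Replace every list longer than $h^{1-\varepsilon}$ by the empty list. By Markov's inequality, this affects the branch with probability at most $L\lambda h^{\varepsilon-1}$.

Let $P_v(\tau)$ be the probability that $\tau\in\pi_{e_p}(\Lambda(\nu_p))$, given that the branch has right vertex $v$. Label $v$ by a maximizer of $P_v$. Label each left vertex by a uniform element of the list of a uniform incident edge, or arbitrarily if that list is empty.

In expectation, this labeling satisfies at least a fraction $h^{\varepsilon-1}\,\mathbb E_v\max_\tau P_v(\tau)$ of the edges. Hence $\mathbb E_v\max_\tau P_v(\tau)\le h^{-\varepsilon/2}$.

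Except with probability $h^{-\varepsilon/4}$, we therefore have $\max_\tau P_v(\tau)\le h^{-\varepsilon/4}$. For such a vertex $v$, the branch is consistent with probability at most $\sum_\tau P_v(\tau)^L\le h^{-1}$. ∎

### Step II: The directed graph of a test

For each position $p$ and label $\sigma\in[h]$, create nodes $A_{p,\sigma}$, $B_{p,\sigma}$, and $C_{p,\sigma}$. This gives $Q$ nodes, to which we add a sink. The arcs are as follows.

- There are arcs $A_{p,\sigma}\to B_{p,\sigma}\to C_{p,\sigma}$. The second arc is called a *switch*.
- The nodes $A_{(j,1),\sigma}$, over all $j$ and $\sigma$, form one fixed directed path. Its first node is the *source*.
- For each $p=(j,l)$ with $l\ge2$ and each right label $\tau$, the nodes $A_{p,\sigma}$ with $\pi_{e_p}(\sigma)=\tau$ form a directed path in increasing order of $\sigma$. If this path is nonempty, its first node receives an arc from every $C_{(j,l-1),\sigma'}$ with $\pi_{e_{(j,l-1)}}(\sigma')=\tau$.
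- Every node $C_{(j,L),\sigma}$ has an arc to the sink.

The graph is acyclic and has out-degree at most two. A source–sink path crosses one switch at each position of a single branch. A choice of such switches lies on a path exactly when their labels all project to the same right label.

### Step III: The fulfillment instance

Partition the $K$ FDCs into $h^6$ *blocks* of size $h$. The orders are all tuples $(w,\nu,k_1,k_2,k_3)$, where $w$ names a non-sink node, $\nu\in E$, and $k_1,k_2,k_3\in[K]$. Thus $T=Q|E|K^3$.

Each order has *native* FDCs. If $w$ is an $A$- or $C$-node, they are $k_1$, $k_2$, and $k_3$. If $w$ is a $B$-node, they are $k_1$ and the FDCs in the block of $k_2$. A pair consisting of a $B$-order and an FDC in that block is a *switch pair*. There are $hT/3$ switch pairs.

Generate $M=4hT$ items independently. For each item, draw a test and an independent uniform FDC $\phi(w)$ for every node $w$. Stock one unit at $\phi(w)$ for each node $w$ other than the source. For each non-sink node $w$ at position $p$, one unit is requested by the order

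$$
t(w)=(w,\nu_p,\phi(w),k_2,k_3).
$$

Its last two entries are chosen as follows.

- If $w$ is an $A$- or $C$-node, they list the values of $\phi$ at the out-neighbors of $w$. Missing entries are fresh uniform FDCs.
- If $w=B_{p,\sigma}$, then $k_2$ is a fresh uniform member of the block of $\phi(C_{p,\sigma})$, and $k_3$ is a fresh uniform FDC.

In both cases, $t(w)$ is uniform over the $T/Q$ orders whose first entry is $w$. So each order contains $4hQ$ items in expectation. For each item, supply and demand both equal $Q$.

Now delete, simultaneously, every item for which one of the following occurs.

1. Two of its at most $3Q+1$ independent uniform draws from $[K]$ lie in the same block. This has probability at most $(3Q+1)^2/h^6$.
2. One of its orders contains at least $8hQ$ other items. By a Chernoff bound, this has probability at most $Q\exp(-4hQ/3)$.
3. It shares an order $t$ with another item, and both are stocked at an FDC that is not native to $t$. Given the other item's test and its membership in $t$, each of its stocking locations is either native to $t$ or uniform on $[K]$. So this event has probability at most $Q\cdot4hQ\cdot Q^2/K$.

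All three bounds are $o(1)$. By Markov's inequality, at most $M/10$ items are deleted, with probability $1-o(1)$.

After deletion, orders are binary and have at most $8hQ\le q$ items. Two further properties hold.

- **(P1)** A shipment from a non-native FDC carries at most one unit.
- **(P2)** If order $t(w)$ receives the item from a native FDC, it receives the unit stocked for $w$ or for an out-neighbor of $w$.

### Step IV: The Yes case

Fix a labeling of value at least $1-1/(2L)$. Open all native pairs of the $A$- and $C$-orders. For an order $(B_{p,\sigma},\nu,k_1,k_2,k_3)$, open FDC $k_1$. Also open its $h$ switch pairs if $\sigma$ is the label of the left end of $\nu$. Exactly a $1/h$ fraction of the $B$-orders meet this condition, so at most $3T$ pairs are open.

Suppose the labeling satisfies all the edges $e_p$ in some branch of an item's test. Then there is a source–sink path whose switches correspond to open pairs. Serve each node on the path with the unit of its successor, and every other node with its own unit. This uses only open pairs.

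For any other item, serve the source with the sink's unit and every other node with its own unit. This adds at most one shipment.

Each branch is fully satisfied with probability at least $1/2$. The expected number of added shipments is therefore at most $2^{-J}M=4T/h$. With probability $1-o(1)$, the plan has at most $4T$ shipments.

### Step V: The No case

Let $Y$ be a set of at most $gT$ switch pairs. Say that an item *passes* $Y$ if its graph has a source–sink path on which every switch satisfies $(t(B_{p,\sigma}),\phi(C_{p,\sigma}))\in Y$.

Fix $Y$ and consider one random item, before deletion. Condition on $\phi$ and on the entries $k_2,k_3$ of all $B$-nodes. These variables are independent of the test. Define $\Lambda(\nu)$ as the set of labels $\sigma$ for which some position $p$ satisfies

$$
\big((B_{p,\sigma},\nu,\phi(B_{p,\sigma}),k_2,k_3),\ \phi(C_{p,\sigma})\big)\in Y,
$$

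where $k_2,k_3$ are the entries drawn for $B_{p,\sigma}$. If the item passes $Y$, then some branch is consistent for these lists.

For fixed $(p,\sigma)$ and uniform $\nu$, the displayed pair is, before conditioning, uniform over the $hT/Q$ switch pairs of that node. The average list size therefore has expectation at most $|Y|Q/(hT)\le3JLg$. The bound in the Claim is affine in $\lambda$, so the item passes with probability at most

$$
J\big(3JL^2g\,h^{\varepsilon-1}+h^{-\varepsilon/4}+h^{-1}\big)=o(1).
$$

For large $q$, this is at most $0.1$. By Hoeffding's inequality, more than $M/2$ items pass $Y$ with probability at most $\exp(-0.32M)=\exp(-1.28hT)$. There are at most $2^{hT/3}$ sets $Y$. So, with probability $1-o(1)$, no such set is passed by more than $M/2$ items.

Assume that this event occurs and that at most $M/10$ items were deleted. Take any plan with at most $gT$ FDC shipments, and let $Y$ be the set of switch pairs it uses. At least $0.4M=1.6hT$ surviving items do not pass $Y$.

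Suppose one of these items were served entirely from native FDCs. The source has no unit of its own, so by (P2) it takes the unit of an out-neighbor. That node must then take the unit of one of its own out-neighbors, and so on. The graph is acyclic, so this process ends at the sink. The item would then pass $Y$, a contradiction.

Each of these items therefore uses a non-native FDC shipment or the RDC. By (P1), at most $gT$ of them use a non-native shipment. For large $q$ we have $g\le h/2$, so the RDC supplies at least $1.6hT-gT\ge gT$ units. ∎
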